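# A staircase of efficiency bounds for transporting causal effects with a learned dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision can be gained in transporting an average treatment effect through mediators when the dimension reduction behind the gain must be learned. We consider several sites whose selection scores, or several outcomes whose means and covariances, depend on one unknown low-dimensional summary. The results are local. They assume bounded outcomes, strong positivity, a continuously distributed summary, a nondegenerate and sufficiently smooth unknown link, and a negligible remainder for the usual one-step estimator. If the summary is learned with uniform error $\delta_n$, the minimax asymptotic variance is constant between consecutive rates $n^{-1/2},n^{-1/4},n^{-1/6},\dots$, and we give its exact value on each interval. The lowest step is the variance with a known summary, and the highest offers no gain. For sites whose summary is a $\beta$-Hölder function of $p$ covariates and whose link is injective, all steps but the lowest reappear, with thresholds $\beta=p/4,p/6,p/8,\dots$. We construct estimators that attain each step locally uniformly. The thresholds themselves are not covered.

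## 1 Introduction

Treatment effects can differ across populations because both baseline covariates and mediators differ. Transport estimators adjust for these differences (Rudolph and van der Laan, 2017), often at a large cost in variance. Some of this cost can be avoided when the populations differ only through a known summary $V$ of the covariates (Rudolph et al., 2025; Zhang et al., 2026). The mechanism resembles the gain from a known propensity score when estimating effects on the treated (Hahn, 1998).

In applications $V$ is rarely known. Building on Benkeser et al. (2020), Zhang et al. (2026) replace it with two estimated summaries, the selection score and the outcome regression. Related methods based on learned representations include van der Laan et al. (2023) and Christgau and Hansen (2024). The resulting collaborative estimator is irregular, and Zhang et al. leave the consequences open. The underlying question is how much of the gain any procedure can retain, with uniformly valid inference, when $V$ is estimated.

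With two populations and one outcome, the existence of a scalar summary restricts nothing, so classical efficiency theory rules out a uniform gain. Many studies have more structure. Of the two trials analyzed by Zhang et al., one was run in five cities, and the other builds its outcome from ten cognitive tests. A summary shared by several sites or outcomes is a real restriction, even if neither the summary nor its link to the data is specified.

In this paper, we show that this restriction produces a sequence of efficiency bounds $\sigma_0^2\le\sigma_1^2\le\cdots$. Under the smoothness, rank, positivity and remainder conditions of Sections 2 and 3, the local minimax variance is exactly $\sigma_k^2$ when the uniform error $\delta_n$ in the summary satisfies
$$n^{-1/(2k)}\ll\delta_n\ll n^{-1/(2k+2)},$$
with no lower restriction for $k=0$. Here $\sigma_0^2$ is the variance with known $V$, and $\sigma_1^2$ is the bound given by ordinary parametric submodels. The higher steps are missed by a tangent space calculation. With $K+1$ sites and a scalar summary, step $k\le K$ retains a share $1-k/K$ of the gain at each value of $V$, in a weighted average over the choice of target. Thus each additional site extends the gain to a slower learner. We also obtain the steps $k\ge1$ over Hölder classes.

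Several ingredients have precedents. Projection on higher-order scores goes back to Bhattacharyya (1946), and Waterman and Lindsay (1996) and Bonhomme et al. (2024) use it against nuisance bias. The sufficient rate $n^{-1/(2k+2)}$ appears in higher-order orthogonal learning (Mackey et al., 2018) and in measurement error correction (Evdokimov and Zeleneev, 2023). Escanciano and Terschuur (2026) study the cost of second-order orthogonality. Our treatment of the learner follows Balakrishnan et al. (2023). The lower bounds use fine mixtures (Ritov and Bickel, 1990; Robins et al., 2009) and moment matching (Lepski et al., 1999).

Our first contribution is to prove that the variance cost of each order is unavoidable for all estimators, with the exact constant. Our second is to attain that constant although the link is unknown and is seen only through an inaccurate summary.

Section 2 gives the model, and Section 3 the efficiency bounds. Section 4 presents the estimator, Section 5 a five-site example, and Section 6 the limitations. Proofs are in the Appendix.

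## 2 Causal model and identification

### 2.1 Preliminaries on transport through mediators

We observe $n$ independent copies of $O=(S,W,A,X,1\{S\ne0\}Y)$. Here $S$ is the site, with $S=0$ the target, $W$ are baseline covariates, $A$ is a binary treatment, and $X$ collects mediators and intermediate confounders. As in Zhang et al. (2026), the site does not enter the outcome mechanism. Every law below therefore satisfies $Y\perp\!\!\!\perp S\mid A,W,X,S\neq0$. Table 1 gives the notation, and $\mathsf P_n$ denotes a sample average.

**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $t$ | $\mathsf P(S=0)$ |
| $e_s(W)$ | $\mathsf P(S=s\mid W)$ |
| $e_A(W)$ | $\mathsf P(A=1\mid W,S=0)$ |
| $\pi(A,W)$ | $(A-e_A)/\{e_A(1-e_A)\}$ |
| $q_S(A,W,X)$ | $\mathsf P(S\ne0\mid A,W,X)$ |
| $m(A,W,X)$ | $\mathsf E(Y\mid A,W,X,S\ne0)$ |
| $h(A,W)$ | $\mathsf E\{m(A,W,X)\mid A,W,S=0\}$ |
| $f(W)$ | $h(1,W)-h(0,W)$ |

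Under positivity and treatment exchangeability in the target, the transported effect is $\theta=\mathsf E\{f(W)\mid S=0\}$. Its usual efficient influence function (Rudolph and van der Laan, 2017) is $\mathsf D=\mathsf D_W+\mathsf D_S+\mathsf D_X+\mathsf D_Y$, where
$$
\begin{aligned}
\mathsf D_W&=e_0(f-\theta)/t, & \mathsf D_S&=(1\{S=0\}-e_0)(f-\theta)/t,\\
\mathsf D_X&=1\{S=0\}\pi(m-h)/t, & \mathsf D_Y&=1\{S\ne0\}\frac{\pi(1-q_S)}{t\,q_S}(Y-m).
\end{aligned}
$$
These are scores for the laws of $W$, $S$, $X$ and $Y$, each given the preceding variables. Write $\sigma^2=\operatorname{Var}\mathsf D$.

### 2.2 Leveraging several sites or several outcomes

We treat two settings, one for each collaborative reduction. In both, a response $R\in\mathbb R^K$ is regressed on variables $L$ among units with $I=1$. When there are several outcomes, $\theta$, $m$ and $\mathsf D$ refer to the first.

| | Several sites | Several outcomes |
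|---|---|---|
| Data | $S\in\{0,\dots,K\}$ | $Y=(Y_1,\dots,Y_K)$ |
| $I$ | $1$ | $1\{S\ne0\}$ |
| $L$ | $W$ | $(A,W,X)$ |
| $R$ | $(1\{S=0\},\dots,1\{S=K-1\})$ | $(Y_1,\dots,Y_K)$ |
| $\alpha(L)$ | $(f-\theta)/t$ | $\pi(1-q_S)/(tq_S)$ |

Let $\mu(L)=\mathsf E(R\mid L,I=1)$. Then $I\alpha(R_1-\mu_1)$ equals $\mathsf D_S$ in the first setting and $\mathsf D_Y$ in the second.

**A1 (Unknown shared summary).** For a known $d$, there are unknown functions $V(L)\in\mathbb R^d$ and $\gamma:\mathbb R^d\to\mathbb R^K$ with $\mu(L)=\gamma\{V(L)\}$.

For sites, A1 says $S\perp\!\!\!\perp W\mid V$. This is the partial heterogeneity assumption of Zhang et al. with $V$ unknown. It is also a nonparametric form of the balancing scores of Joffe and Rosenbaum (1999) and Imai and van Dyk (2004). It acquires content through smoothness of the link $\gamma$.

We work near a reference law $\mathsf P^\circ$ satisfying A1, with quantities $V^\circ,\gamma^\circ,\mu^\circ,\theta^\circ,t^\circ$. From now on $\mathsf D$, $\alpha$ and $\sigma^2$ are evaluated at $\mathsf P^\circ$. Fix an integer $k\ge0$ and put
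$$N_k=\binom{d+k}{d}-1,\qquad \eta_n=n^{-1/(2k+2)}.$$
Let $G_k(v)$ be the $K\times N_k$ matrix of partial derivatives $\partial^b\gamma^\circ(v)$, $1\le|b|\le k$.

**A2 (Regularity of the reference law).** Under $\mathsf P^\circ$:

1. The outcomes are bounded, $t^\circ>0$, and $e_A$, $1-e_A$ and $q_S$ are bounded away from zero.
2. Given $I=1$, $V^\circ$ takes values in $[0,1]^d$ and has a density bounded away from zero there.
3. The link $\gamma^\circ$ is bounded and has bounded derivatives of every order.
4. $\operatorname{Var}(R\mid L,I=1)=\Sigma(V^\circ)$, with $\Sigma$ smooth and positive definite on $[0,1]^d$.
5. $G_k(v)$ has rank $\min(K,N_k)$ for every $v\in[0,1]^d$.

For sites, condition 4 only requires that every site have positive probability at each $v$.

## 3 Efficiency theory

### 3.1 A sequence of influence functions

Let $\iota=(1,0,\dots,0)^\top$, $\bar\alpha(V^\circ)=\mathsf E^\circ(\alpha\mid V^\circ,I=1)$ and $\alpha_\perp=\alpha-\bar\alpha(V^\circ)$. With $\dagger$ the Moore–Penrose inverse and $H_0=0$, define the following functions of $v$:
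$$H_k=G_k(G_k^\top\Sigma^{-1}G_k)^\dagger G_k^\top,\qquad \nu_k=\iota-\Sigma^{-1}H_k\iota,\qquad \rho_k=(H_k)_{11}/\Sigma_{11}.$$
The influence function of order $k$ is
$$\mathsf D_k=\mathsf D-I\alpha_\perp\,\nu_k(V^\circ)^\top(R-\mu^\circ),\qquad \sigma_k^2=\operatorname{Var}\mathsf D_k.$$

**Lemma 1 (Efficiency gains).** *Under A2, $\mathsf E^\circ(\mathsf D\mathsf D_k)=\sigma_k^2$ and*
$$\sigma^2-\sigma_k^2=\mathsf E^\circ\big[I\alpha_\perp^2\,\Sigma_{11}(V^\circ)\{1-\rho_k(V^\circ)\}\big].$$
*Moreover $0=\rho_0\le\rho_1\le\dots\le1$, and $\rho_k=1$ if $N_k\ge K$. For sites, let $\rho_{k,s}$ be the value of $\rho_k$ when site $s$ is the target. At every value of $V^\circ$,*
$$\sum_{s=0}^K\frac{1-e_s}{K}\,\rho_{k,s}=\min(1,N_k/K).\tag{1}$$

For sites, the gain at $k=0$ is $t^{-2}\mathsf E\{e_0(1-e_0)\operatorname{Var}(f\mid V)\}$, the known-$V$ gain in Lemma 1 of Zhang et al. For outcomes, $\mathsf D_0$ replaces the inverse probability weight by its conditional mean given the summary, as in Benkeser et al. (2020). Thus $1-\rho_k$ is the share of the known-$V$ gain that survives at order $k$. The weights in (1) sum to one.

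### 3.2 Efficiency with a learner of given accuracy

We regard $\mathsf P^\circ$ as a preliminary fit and let the true law vary around it. Fix an integer $J\ge1$ and a sequence $\epsilon_n\to0$ with $\epsilon_n/\eta_n\to\infty$. Consider laws $\mathsf P$ such that

- **(P1)** $\|d\mathsf P/d\mathsf P^\circ-1\|_\infty\le\epsilon_n$;
- **(P2)** A1 holds with $\|\gamma-\gamma^\circ\|_{C^J}\le\epsilon_n$;
- **(P3)** $|\theta(\mathsf P)-\theta^\circ-(t^\circ/t_{\mathsf P})\mathsf E_{\mathsf P}\mathsf D|\le\epsilon_n n^{-1/2}$.

Condition (P3) makes the usual product remainder negligible. It thus ensures that the standard one-step estimator is valid, and the question is how far that estimator can be improved.

Let $\ell\ge0$ be a bounded continuous loss that is even and nondecreasing on $[0,\infty)$, and let $\mathcal N$ be standard normal. Define
$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathsf P\in\mathcal P}\mathsf E_{\mathsf P}\,\ell\big[\sqrt n\{\hat\theta-\theta(\mathsf P)\}\big].$$
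The infimum is over all estimators, regular or not, and they may use $\mathsf P^\circ$.

**Theorem 1 (Minimax variance for a learned summary).** *Assume A2, in either setting. Let $\mathcal P_n$ consist of the laws satisfying (P1)–(P3) with $\|V-V^\circ\|_\infty\le\delta_n$.*

*(a) If $k=0$ or $n^{1/(2k)}\delta_n\to\infty$, then $\liminf_n\mathcal R_n(\mathcal P_n)\ge\mathsf E\,\ell(\sigma_k\mathcal N)$.*

*(b) Let $J$ be sufficiently large, depending on $k$ and $d$. If $n^{1/(2k+2)}\delta_n\to0$ or $N_k\ge K$, then $\limsup_n\mathcal R_n(\mathcal P_n)\le\mathsf E\,\ell(\sigma_k\mathcal N)$.*

When both parts apply, the minimax variance is exactly $\sigma_k^2$. For a scalar summary, no gain remains once $\delta_n\gg n^{-1/(2K)}$. This threshold is $n^{-1/2}$ for two sites, $n^{-1/4}$ for three, and $n^{-1/8}$ for five. Merging all source sites into one therefore discards the information that permits a uniform gain from a learned selection score.

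### 3.3 Efficiency under smoothness of the summary

The least favorable summaries in Theorem 1 can be very rough. The steps persist when the summary is known to be Hölder smooth.

**Theorem 2 (Minimax variance over Hölder classes).** *Consider several sites and assume A2 with $k\ge1$. Suppose that under $\mathsf P^\circ$, $W\in[0,1]^p$ has a density bounded away from zero and infinity, $V^\circ\in C^\beta$ with $\beta>0$, and $\gamma^\circ$ is injective on $[0,1]^d$. Take $\epsilon_n=n^{-\kappa}$ with any $0<\kappa<1/(2k+2)$. Let $\mathcal P_n^\beta$ consist of the laws satisfying (P1)–(P3) with*
$$\|V-V^\circ\|_{C^\beta}\le1,\qquad\|V-V^\circ\|_\infty\le\epsilon_n.$$

*(a) If $k=1$ or $\beta<p/(2k)$, then $\liminf_n\mathcal R_n(\mathcal P_n^\beta)\ge\mathsf E\,\ell(\sigma_k\mathcal N)$.*

*(b) Let $J$ be sufficiently large, depending on $k,d,p,\beta,\kappa$. If $\beta>p/(2k+2)$ or $N_k\ge K$, then $\limsup_n\mathcal R_n(\mathcal P_n^\beta)\le\mathsf E\,\ell(\sigma_k\mathcal N)$.*

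The classical bound $\sigma_1^2$ is thus attained for $\beta>p/4$. Below $p/4$ the root-$n$ rate survives, but its optimal constant moves through $\sigma_2^2,\sigma_3^2,\dots$. Since $\kappa$ can be arbitrarily small, the preliminary fit need only have some polynomial accuracy.

In both theorems, the upper bound uses (P3) only to obtain an initial estimator with influence function $\mathsf D$. Any other condition that supplies one uniformly can take its place in part (b).

## 4 Proposed estimator

### 4.1 Moment conditions for the unknown link

Suppose $N_k<K$, since otherwise no correction is needed. Write $R^+=(1,R)$, and define $\gamma^+$ and $\mu^+$ likewise. With $\nu^*=(-\nu_k^\top\gamma^\circ,\ \nu_k)$, we have $\mathsf D-\mathsf D_k=I\alpha_\perp\nu^*(V^\circ)^\top R^+$.

Let $U(L)$ estimate $V(L)$. If $\nu^\top\partial^b\gamma^+=0$ for all $|b|\le k$, then $\nu(U)^\top R^+$ has conditional mean $O(|U-V|^{k+1})$. Estimating the derivatives of $\gamma$ by regressing $R$ on $U$ would bring the error in $U$ back in. We instead use the following consequence of the product rule, proved in Appendix A.3:
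$$\nu^\top\partial^b\gamma^+\equiv0\ \text{ for all }|b|\le k\iff(\partial^a\nu)^\top\gamma^+\equiv0\ \text{ for all }|a|\le k.\tag{2}$$
The conditions on the right involve no derivative of $\gamma$. They can be imposed by making the regression of $\partial^a\nu(U)^\top R^+$ on $U$ small, with a tolerance that depends on $|a|$.

### 4.2 Estimation of $\theta$

Put $r_0=k+d+1$ and $r=4(k+1)r_0+1$, and let $H^r$ be the Sobolev space of order $r$ on $[0,1]^d$. Set $\tau_0=\eta_n^{k+1/2}$ and $\tau_j=\eta_n^{k+1-j}$ for $1\le j\le k$. Fix a radius $B$.

**Step 1.** Compute the usual one-step estimator $\tilde\theta$. From independent data, obtain estimates $U(L)\in[0,1]^d$ of the summary and $\hat\alpha(L)$ of $\alpha$.

**Step 2.** For a variable $F$, let $\mathsf SF$ be the smoothing spline that minimizes
$$\mathsf P_n[I\{F-\varphi(U)\}^2]+n^{-2}\|\varphi\|_{H^r}^2$$
over $\varphi$. Write $\|\varphi\|_*^2=\mathsf P_n\{I\varphi(U)^2\}+n^{-2}\|\varphi\|_{H^r}^2$. Compute $\hat\alpha_\perp=\hat\alpha-(\mathsf S\hat\alpha)(U)$.

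**Step 3.** Let $\hat\nu:[0,1]^d\to\mathbb R^{K+1}$ minimize $\mathsf P_n[I\{R_1-\nu(U)^\top R^+\}^2]$ subject to
$$\|\nu\|_{H^{r+k}}\le B,\qquad\big\|\mathsf S\{\partial^a\nu(U)^\top R^+\}\big\|_*\le\tau_{|a|}\quad(|a|\le k).$$

**Step 4.** Report $\tilde\theta_k=\tilde\theta-C_n$, where $C_n=\mathsf P_n\{I\hat\alpha_\perp\hat\nu(U)^\top R^+\}$.

Step 3 is a convex problem for which $\nu=0$ is feasible. We take its solution of least norm, which lies in a finite-dimensional space by the representer theorem.

**Theorem 3 (Weak convergence of $\tilde\theta_k$).** *Assume A2, $N_k<K$, $J\ge r+2k$ and $B>\|\nu^*\|_{H^{r+k}}$. Let $\mathsf P$ be any sequence of laws satisfying (P1) and (P2). Treating $U$ and $\hat\alpha$ as fixed, suppose that*
$$\|U-V\|_\infty+\|U-V^\circ\|_\infty=o(\eta_n),\qquad\mathsf E^\circ\{I(\hat\alpha-\alpha)^2\}\to0.$$
*Then*
$$C_n=(\mathsf P_n-\mathsf P)(\mathsf D-\mathsf D_k)+o_{\mathsf P}(n^{-1/2}).\tag{3}$$
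*If also $\tilde\theta-\theta(\mathsf P)=(\mathsf P_n-\mathsf P)\mathsf D+o_{\mathsf P}(n^{-1/2})$, then $\sqrt n\{\tilde\theta_k-\theta(\mathsf P)\}\rightsquigarrow N(0,\sigma_k^2)$.*

Taking $\mathsf P=\mathsf P^\circ$ gives the usual statement at a fixed, unknown law. For $k\ge1$, the theorem also covers perturbations of $V$ of order $n^{-1/2}$, so the gain does not rest on superefficiency. Random $U$ and $\hat\alpha$ are handled by conditioning, and cross-fitting by applying (3) to each fold. If $\hat{\mathsf D}$ is consistent for $\mathsf D$ in empirical mean square, the proof shows that the sample variance of $\hat{\mathsf D}-I\hat\alpha_\perp\hat\nu(U)^\top R^+$ is consistent for $\sigma_k^2$. This justifies Wald intervals when $\sigma_k>0$.

## 5 Illustration with five sites

Let $S\mid W\sim\text{Binomial}(K,V)$, with $V$ ranging over $[1/4,3/4]$ in place of the unit interval. By Appendix A.1, $\rho_{k,s}$ is the $R^2$ from regressing $1\{S=s\}$ on the scores $\partial_v^je_S/e_S$, $1\le j\le k$. Here these scores span the centered polynomials in $S$ of degree at most $k$, so the rank condition holds.

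Write $S$ as a sum of $K$ Bernoulli variables. The order-$j$ term in the Hoeffding decomposition of $1\{S=0\}$ has conditional variance
$$\binom Kj(1-V)^{2(K-j)}\{V(1-V)\}^j=e_0e_j.$$
Lemma 1 then gives
$$\sigma^2-\sigma_k^2=t^{-2}\,\mathsf E\{\operatorname{Var}(f\mid V)\,e_0\,\mathsf P(S>k\mid V)\}.$$
Each step removes exactly one source site from the formula for the gain. Table 2 gives exact values for five sites.

**Table 2: Share $1-\rho_{k,s}$ of the known-$V$ gain retained at $V=1/2$, for $K=4$**

| $k$ | Learner error | Smoothness | Target 0 or 4 | Target 1 or 3 | Target 2 |
|---|---|---|---|---|---|
| 0 | $\delta_n\ll n^{-1/2}$ | not applicable | 1 | 1 | 1 |
| 1 | $n^{-1/2}\ll\delta_n\ll n^{-1/4}$ | $\beta>p/4$ | 11/15 | 2/3 | 1 |
| 2 | $n^{-1/4}\ll\delta_n\ll n^{-1/6}$ | $p/6<\beta<p/4$ | 1/3 | 2/3 | 3/5 |
| 3 | $n^{-1/6}\ll\delta_n\ll n^{-1/8}$ | $p/8<\beta<p/6$ | 1/15 | 1/3 | 3/5 |
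| 4 | $n^{-1/8}\ll\delta_n$ | $\beta<p/8$ | 0 | 0 | 0 |

## 6 Discussion

A learned dimension reduction can improve a transported estimate without sacrificing locally uniform inference, provided enough sites or outcomes share it. The improvement is determined by how many derivatives of the link the error in the summary forces us to guard against.

The results have limits. Assumption A1 is substantive when $d<K$, and we give no guarantee if it fails. We do not treat the threshold rates or data-driven choices of $d$ and $k$. The smoothness required of the link is large and has not been optimized. The estimator for Theorem 2 is a theoretical construction that uses the center $\mathsf P^\circ$. Finite-sample performance remains to be studied.

## A Appendix

Constants $C$, and those implicit in $\lesssim$, do not depend on $n$ or on the law in the class. We use the maximum norm on $\mathbb R^d$.

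### A.1 Efficiency gains

The matrix $\Pi_k=\Sigma^{-1/2}H_k\Sigma^{-1/2}$ is the orthogonal projection onto the column space of $\Sigma^{-1/2}G_k$. These spaces increase with $k$, which gives the ordering of the $\rho_k$. They equal $\mathbb R^K$ when $N_k\ge K$.

We have $\Sigma^{1/2}\nu_k=(\mathrm{Id}-\Pi_k)\Sigma^{1/2}\iota$. Hence $\nu_k$ is the unique minimizer of $(\iota-\nu)^\top\Sigma(\iota-\nu)$ subject to $G_k^\top\nu=0$, and
$$\nu_k^\top\Sigma\iota=\nu_k^\top\Sigma\nu_k=\Sigma_{11}(1-\rho_k).$$
The difference $\mathsf D-\mathsf D_k$ is a score for the same conditional law as $I\alpha(R_1-\mu_1^\circ)$. It is therefore orthogonal to the other three components of $\mathsf D$. Since $\alpha_\perp$ is centered given $V^\circ$ and $I=1$,
$$\mathsf E^\circ\{\mathsf D(\mathsf D-\mathsf D_k)\}=\mathsf E^\circ(I\alpha\alpha_\perp\nu_k^\top\Sigma\iota)=\mathsf E^\circ(I\alpha_\perp^2\nu_k^\top\Sigma\nu_k)=\mathsf E^\circ(\mathsf D-\mathsf D_k)^2.$$
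Both variance identities follow.

For sites, condition on $V^\circ=v$. The variables $(\partial^b\gamma^\circ)^\top\Sigma^{-1}(R-\gamma^\circ)$ and $\partial^be_S/e_S$ are equal, because both are centered functions of $S$ with the same covariance with $R$. For $1\le|b|\le k$ they span a space of dimension $\min(K,N_k)$. The projection of $1\{S=s\}$ onto this space has squared norm $e_s(1-e_s)\rho_{k,s}$. Computing the trace of the projection in the orthonormal basis $1\{S=s\}/\sqrt{e_s}$ gives (1). ∎

### A.2 Lower bounds in Theorems 1 and 2

We may assume $\sigma_k>0$. The function $\mathsf D_k$ is the sum of three unchanged components of $\mathsf D$ and the term $I\dot\mu^\top\Sigma^{-1}(R-\mu^\circ)$, where
$$\dot\mu=\bar\alpha\,\Sigma\iota+\alpha_\perp H_k\iota=\dot\gamma(V^\circ)+\sum_{1\le|b|\le k}c_b(L)\,\partial^b\gamma^\circ(V^\circ)$$
for bounded functions $\dot\gamma$ and $c_b$.

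Fix a tolerance, to be sent to zero at the end. Within this tolerance in $L^2$, replace $\dot\gamma$ by a smooth compactly supported function. Likewise replace each $c_b$ by a finitely valued function for Theorem 1, and by a smooth function for Theorem 2. For a fixed real $z$, put $\gamma_z=\gamma^\circ+zn^{-1/2}\dot\gamma$.

**Tilted laws.** For $\mu'$ uniformly close to $\mu^\circ$, define $\mathsf P[z,\mu']$ by
$$\frac{d\mathsf P[z,\mu']}{d\mathsf P^\circ}=\{1+I(\mu'-\mu^\circ)^\top\Sigma^{-1}(R-\mu^\circ)\}\prod_j(1+zn^{-1/2}\mathsf D_{(j)}),\tag{4}$$
where $\mathsf D_{(j)}$ runs over the three unchanged components. Each factor tilts one conditional law. The outcome mechanism remains common to the sources, and the regression of $R$ is exactly $\mu'$.

The quantities $t_{\mathsf P}$, $\mathsf E_{\mathsf P}\mathsf D$ and
$$t_{\mathsf P}\{\theta(\mathsf P)-\theta^\circ\}=\mathsf E_{\mathsf P}[1\{S=0\}\{f_{\mathsf P}(W)-\theta^\circ\}]$$
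are affine in each of the four tilts separately. The last has the same constant and linear terms as $t^\circ\mathsf E_{\mathsf P}\mathsf D$, because $\mathsf D$ is a gradient of $\theta$. Every other term contains two different tilts, so it is $O\{n^{-1/2}(\|\mu'-\mu^\circ\|_\infty+n^{-1/2})\}$. Hence (P1) and (P3) hold for large $n$ whenever $\|\mu'-\mu^\circ\|_\infty=o(\epsilon_n)$.

Next suppose that, uniformly, $\mu'_0\to\mu^\circ$ and $\mu'_z-\mu'_0=zn^{-1/2}\{\dot\mu_n+o(1)\}$ with $\dot\mu_n$ bounded. Let $\mathsf D'_n$ be $\mathsf D_k$ with $\dot\mu_n$ in place of $\dot\mu$. The same expansion and (4) give
$$
\begin{aligned}
\theta(\mathsf P[z,\mu'_z])-\theta(\mathsf P[0,\mu'_0])&=zn^{-1/2}\{\mathsf E^\circ(\mathsf D\mathsf D'_n)+o(1)\},\\
d\mathsf P[z,\mu'_z]/d\mathsf P[0,\mu'_0]&=1+zn^{-1/2}\{\mathsf D'_n+o(1)\},
\end{aligned}\tag{5}
$$
the second uniformly in the observation.

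Along a subsequence, $\mathsf E^\circ(\mathsf D_n'^2)\to i_1$ and $\mathsf E^\circ(\mathsf D\mathsf D'_n)\to i_2$. By (5), the experiments indexed by $z$ are locally asymptotically normal with information $i_1$, and the local parameter has derivative $i_2$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then applies. It says that, for any estimator sequence, the supremum over finite sets of $z$ of the lower limit of the maximum risk is at least
$$\mathsf E\,\ell(i_2\,i_1^{-1/2}\mathcal N).\tag{6}$$
If $\dot\mu_n$ approximates $\dot\mu$ in $L^2$ as the tolerance vanishes, then $i_1,i_2\to\sigma_k^2$ by Lemma 1, and (6) tends to $\mathsf E\,\ell(\sigma_k\mathcal N)$.

**The case $k\le1$.** Take $\mu'_z=\gamma_z(V^\circ+zn^{-1/2}c)$, where $c=(c_b)_{|b|=1}$, or $c=0$ if $k=0$. These laws belong to the relevant class for large $n$, and the preceding argument proves the bound.

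**The case $k\ge2$: a prior on the summary.** Partition the range of $L$ into finitely many cells as follows.

- For Theorem 1, take cells on which each $c_b$ is constant and for which $\mathsf P^\circ(I=1,L\in\text{cell})\le n^{-2}$. This is possible because $V^\circ$ has a density. Put $\chi\equiv1$ and $\delta=\min\{\delta_n,n^{-1/(2k+1)}\}$.
- For Theorem 2, take cubes of side $s_n$ with $s_n^p\asymp1/(n\log n)$. On each cube, let $\chi$ be a rescaled copy of a fixed smooth $[0,1]$-valued function. This function vanishes near the boundary and equals one outside a set whose volume is below the tolerance. Put $\delta=\min\{s_n^\beta/\log n,n^{-1/(2k+1)}\}$.

In both cases $\sqrt n\,\delta^k\to\infty$, $\delta=o(\epsilon_n)$, and the largest cell probability is $o(1/n)$.

Attach to each cell a point $\xi$ of the grid $\{0,1/k,\dots,1\}^d$, and set $V_\xi=V^\circ+\delta\chi\xi$ on that cell. For large $n$, every law $\mathsf P[z,\gamma_z(V_\xi)]$ belongs to the class. In particular, for Theorem 2, $\|V_\xi-V^\circ\|_{C^\beta}\lesssim\delta s_n^{-\beta}\to0$.

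Monomials of degree at most $k$ are linearly independent on the grid. So there are signed measures $\omega_b$ on it with $\int\xi^a\,d\omega_b=1\{a=b\}$ for all $|a|\le k$. Under prior $z$, draw the grid points independently across cells from
$$\text{uniform}+zn^{-1/2}\sum_{1\le|b|\le k}b!\,\delta^{-|b|}c_b\,\omega_b,$$
with $c_b$ evaluated at a fixed point of the cell. This is a probability distribution for large $n$, since $\sqrt n\,\delta^k\to\infty$. For smooth $F$, Taylor's formula gives
$$\mathsf E_zF(\delta\xi)-\mathsf E_0F(\delta\xi)=zn^{-1/2}\Big\{\sum_bc_b\,\partial^bF(0)+O(\delta)\|F\|_{C^{k+1}}\Big\}.\tag{7}$$
The prior mean $\bar\mu_z=\mathsf E_z\gamma_z(V_\xi)$ therefore satisfies $\bar\mu_z-\bar\mu_0=zn^{-1/2}\{\dot\mu_n+o(1)\}$ uniformly, where
$$\dot\mu_n=\dot\gamma(V^\circ)+\sum_b\chi^{|b|}c_b\,\partial^b\gamma^\circ(V^\circ).$$
This approximates $\dot\mu$ as required.

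Both $t_{\mathsf P}$ and $t_{\mathsf P}\theta(\mathsf P)$ are affine in $\mu'$. Their prior variances are bounded by a constant times the sum of squared cell probabilities, which is $o(1/n)$. Under prior $z$, the estimand thus equals $\theta(\mathsf P[z,\bar\mu_z])+o_p(n^{-1/2})$.

**The case $k\ge2$: comparison of mixtures.** Let $Q_z$ be the law of a sample from $\mathsf P[z,\gamma_z(V_\xi)]$, mixed over prior $z$. Let $Q'_z$ be the law of a sample from $\mathsf P[z,\gamma^\circ(V_\xi)+\bar\mu_z-\bar\mu_0]$, mixed over prior $0$. These differ only in the conditional law of the responses $R_i$ given all $(I_i,L_i)$, and both conditional laws factor over cells.

Consider a cell containing $N$ observations with $I=1$. Its conditional density relative to $\mathsf P^\circ$ is the prior mean of a product of $N$ copies of the first factor in (4). For $N\le1$, the two mixtures agree exactly. For $N\ge2$, the product is at least $2^{-N}$ and, as a function of $\delta\xi$, has $C^{k+1}$ norm at most $C^N$. By (7), both densities lie within $C^Nn^{-1/2}$ of their common value at $z=0$. After enlarging $C$, their squared Hellinger distance is at most $C^N/n$.

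A cell of probability $p_c=o(1/n)$ has $\mathsf E(C^N1\{N\ge2\})\lesssim(np_c)^2$. Squared Hellinger distance is subadditive over products, so
$$\mathrm{Hel}^2(Q_z,Q'_z)\lesssim n\sum_cp_c^2\le n\max_cp_c\to0.$$

The loss is bounded and uniformly continuous. Up to $o(1)$, the maximum risk over the class is therefore at least the risk under $Q'_z$ for estimating the nonrandom number $\theta(\mathsf P[z,\bar\mu_z])$. That number obeys the first line of (5). Revealing the grid points can only help, and under $Q'_z$ their law does not depend on $z$. Given the grid points, the second line of (5) holds uniformly. Thus (6) applies. The argument can be started along any subsequence, which proves part (a) of both theorems. ∎

### A.3 Stability of the moment conditions

Write $g_a=(\partial^a\nu)^\top\gamma^+$. Repeated use of the product rule gives
$$(\partial^a\nu)^\top\partial^b\gamma^+=\sum_{b'\le b}(-1)^{|b'|}\binom b{b'}\partial^{b-b'}g_{a+b'}.\tag{8}$$
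The same identity holds with $\nu$ and $\gamma^+$ exchanged. Each side of (2) is therefore equivalent to the vanishing of (8) for all $|a|+|b|\le k$.

The next lemma is a quantitative version. Let $\Lambda=n^{r_0/r}$, and note that $\Lambda\eta_n^{1/2}\to0$.

**Lemma 2.** *Let $Q$ be a measure of mass at most one for $L$, and define $\|\varphi\|_*^2=Q\varphi(U)^2+n^{-2}\|\varphi\|_{H^r}^2$. Suppose that $\|V-U\|_\infty\le\delta=o(\eta_n)$ and that $\|\nu\|_{H^{r+k}}$ and $\|\gamma\|_{C^r}$ are bounded. Suppose also that, for all $\varphi\in H^r$ and $|a|\le k$,*
$$\|\varphi\|_{H^{r_0}}\lesssim\Lambda\|\varphi\|_*,\qquad\big|Q\{\varphi(U)\,\partial^a\nu(U)^\top\gamma^+(V)\}\big|\lesssim\tau_{|a|}\|\varphi\|_*.$$
*Then $\|g_a\|_*\lesssim\tau_{|a|}$ for $|a|\le k$, and*
$$\|\nu(U)^\top\gamma^+(V)-g_0(U)\|_{L^2(Q)}=o(n^{-1/2}).$$

*Proof.* Let $x_j=\max_{|a|=j}\|g_a\|_*$. For $|a|=j$, put $\Delta_a=\partial^a\nu(U)^\top\gamma^+(V)-g_a(U)$.

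Expand $\gamma^+(V)$ about $U$ to order $k-j$ and apply (8). A term with $b'=b$ has $L^2(Q)$ norm $\lesssim\delta^{|b|}x_{j+|b|}$. Since $H^{r_0}\subset C^{k+1}$, a term with $b'\ne b$ has norm $\lesssim\delta^{|b'|+1}\Lambda x_{j+|b'|}$. As $\delta\Lambda\to0$,
$$\|\Delta_a\|_{L^2(Q)}\lesssim\delta\Lambda x_j+\sum_{i=1}^{k-j}\delta^ix_{j+i}+\delta^{k+1-j}.\tag{9}$$

Take $\varphi=g_a$ in the moment condition. Because $\|g_a\|_{H^r}$ is bounded, $n^{-2}\|g_a\|_{H^r}^2\lesssim n^{-1}\|g_a\|_*$. Thus
$$\|g_a\|_*^2\lesssim\big(\tau_j+\|\Delta_a\|_{L^2(Q)}+n^{-1}\big)\|g_a\|_*.$$
Insert (9) and absorb $\delta\Lambda x_j$ to obtain
$$x_j\lesssim\tau_j+\sum_{i=1}^{k-j}\delta^ix_{j+i}+\delta^{k+1-j}.$$
Downward induction from $j=k$ gives $x_j\lesssim\tau_j$. Finally, (9) with $j=0$ gives
$$\|\Delta_0\|_{L^2(Q)}\lesssim\delta\Lambda\eta_n^{k+1/2}+\sum_{i=1}^{k+1}\delta^i\eta_n^{k+1-i}=o(\eta_n^{k+1})=o(n^{-1/2}).\qquad∎$$

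### A.4 Weak convergence and the upper bound in Theorem 1

Write $\|F\|_n^2=\mathsf P_n(IF^2)$, and let $\delta=o(\eta_n)$ bound the two errors in $U$.

The space $H^{r_0}$ is an algebra on which point evaluations are uniformly bounded. Variances of independent Hilbert-valued variables add. Hence an average of $n$ independent centered multiples of point evaluations, with bounded average second moment, has dual norm $O_{\mathsf P}(n^{-1/2})$. The same holds for such multiples minus their expectations. We call this the *variance bound*.

**Comparison of norms.** Let $y^2=\mathsf E_{\mathsf P}\{I\varphi(V^\circ)^2\}$. The variance bound applied to $\varphi^2$ gives, uniformly in $\varphi$,
$$y\le\|\varphi\|_*+\{C\delta+O_{\mathsf P}(n^{-1/4})\}\|\varphi\|_{H^{r_0}}.$$
The interpolation inequality $\|\varphi\|_{H^{r_0}}\lesssim\|\varphi\|_{L^2}^{1-r_0/r}\|\varphi\|_{H^r}^{r_0/r}$ and the lower bound on the density give $\|\varphi\|_{H^{r_0}}\lesssim\Lambda(y+\|\varphi\|_*)$. Since $\Lambda(\delta+n^{-1/4})\to0$, with probability tending to one,
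$$y\lesssim\|\varphi\|_*,\qquad\|\varphi\|_{H^{r_0}}\lesssim\Lambda\|\varphi\|_*\qquad\text{for all }\varphi.\tag{10}$$

**The constraints.** The normal equations for $\mathsf S$ give
$$\|\mathsf SF\|_*=\sup_\varphi|\mathsf P_n\{I\varphi(U)F\}|/\|\varphi\|_*.$$
By the variance bound and (10), uniformly over $\|\nu\|_{H^{r+k}}\le B$,
$$\big\|\mathsf S\{\partial^a\nu(U)^\top(R^+-\mu^+)\}\big\|_*=O_{\mathsf P}(\Lambda n^{-1/2})=o_{\mathsf P}(\tau_0).\tag{11}$$
So Lemma 2 applies to $\hat\nu$, with $Q=\mathsf P_n(I\,\cdot)$, with probability tending to one. From here on $g_a$ refers to $\hat\nu$. In particular, $\|g_a\|_\infty\lesssim\Lambda\tau_{|a|}\to0$.

Let $\nu_n(v)$ be the Euclidean projection of $\nu^*(v)$ onto the orthogonal complement of $\{\partial^b\gamma^+(v):|b|\le k\}$. By the rank condition and (P2), $\|\nu_n-\nu^*\|_{H^{r+k}}=O(\epsilon_n)$. By (8) and Taylor's formula,
$$\partial^a\nu_n(U)^\top\mu^+=O(\delta^{k+1-|a|})=o(\tau_{|a|}).$$
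Together with (11), this shows that $\nu_n$ is feasible with probability tending to one.

**Consistency of $\hat\nu$.** The ball of radius $B$ is compact in $H^{r_0}$. On this ball the criterion in Step 3 converges uniformly in probability to $\mathsf E^\circ[I\{R_1-\nu(V^\circ)^\top R^+\}^2]$. If $\nu$ satisfies (2) for $\gamma^\circ$, this limit equals
$$\mathsf E^\circ\{I(\mu_1^\circ)^2\}+\mathsf E^\circ\{I(\iota-\nu')^\top\Sigma(\iota-\nu')\},$$
where $\nu'$ denotes the last $K$ coordinates of $\nu$. By Appendix A.1, its unique minimizer among such $\nu$ is $\nu^*$.

The function $\hat\nu$ satisfies (2) for $\gamma^\circ$ up to a uniform $o_{\mathsf P}(1)$ error. With probability tending to one, its criterion value is at most that of $\nu_n$. Compactness gives $\|\hat\nu-\nu^*\|_{H^{r_0}}=o_{\mathsf P}(1)$.

**Consistency of $\hat\alpha_\perp$.** Regard $\mathsf S$ as acting on sample vectors. Both $\mathsf S$ and $\mathrm{Id}-\mathsf S$ are contractions for $\|\cdot\|_n$, and
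$$\hat\alpha_\perp-\alpha_\perp=(\mathrm{Id}-\mathsf S)(\hat\alpha-\alpha)+(\mathrm{Id}-\mathsf S)\bar\alpha(V^\circ)-\mathsf S\alpha_\perp.\tag{12}$$
The first term is $o_{\mathsf P}(1)$ by assumption. For the second, approximate $\bar\alpha$ in $L^2$ by a smooth $\varphi$ and use $\|(\mathrm{Id}-\mathsf S)\varphi(U)\|_n\le n^{-1}\|\varphi\|_{H^r}$. For the third, note that $\mathsf E^\circ\{I\varphi(V^\circ)\alpha_\perp\}=0$. Then (P1), the variance bound and (10) give
$$|\mathsf P_n\{I\varphi(U)\alpha_\perp\}|\le O_{\mathsf P}(\delta\Lambda+\Lambda n^{-1/2}+\epsilon_n)\|\varphi\|_*.$$
Hence $\|\hat\alpha_\perp-\alpha_\perp\|_n=o_{\mathsf P}(1)$.

**Expansion.** With $\Delta_0$ as in Lemma 2,
$$C_n=\mathsf P_n\{I\hat\alpha_\perp\hat\nu(U)^\top(R^+-\mu^+)\}+\mathsf P_n\{I\hat\alpha_\perp g_0(U)\}+\mathsf P_n(I\hat\alpha_\perp\Delta_0).$$
The last term is $o_{\mathsf P}(n^{-1/2})$ by Lemma 2. By the normal equations, the middle term equals $n^{-2}\langle\mathsf S\hat\alpha,g_0\rangle_{H^r}=O_{\mathsf P}(1/n)$.

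For the first term, condition on all $(I_i,L_i)$, which fixes $\hat\alpha_\perp$. The variance bound lets us replace $\hat\nu$ by $\nu^*$ at a cost of $o_{\mathsf P}(n^{-1/2})$. By Chebyshev's inequality, we may then replace $\hat\alpha_\perp\nu^*(U)$ by $\alpha_\perp\nu^*(V^\circ)$ at the same cost. What remains is
$$(\mathsf P_n-\mathsf P)\{I\alpha_\perp\nu_k(V^\circ)^\top(R-\mu)\}.$$
Since $\mu\to\mu^\circ$ uniformly, this proves (3). The Lindeberg theorem gives the normal limit and completes the proof of Theorem 3. The two consistency statements also give consistency of the variance estimator.

For Theorem 1(b), take $U=V^\circ$, $\hat\alpha=\alpha$ and
$$\tilde\theta=\theta^\circ+t^\circ\,\mathsf P_n\mathsf D/\mathsf P_n1\{S=0\}.$$
By (P1) and (P3), $\tilde\theta-\theta(\mathsf P)=(\mathsf P_n-\mathsf P)\mathsf D+o_{\mathsf P}(n^{-1/2})$. Theorem 3 applies along every sequence in $\mathcal P_n$, which gives uniform convergence of the risk. If $N_k\ge K$, use $\tilde\theta$ itself. ∎

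### A.5 Upper bound in Theorem 2

We may assume $N_k<K$. With $\tilde\theta$ as above, it suffices to construct a statistic satisfying (3) along every sequence in $\mathcal P_n^\beta$. We use an unobserved summary $U$ with error $o(\eta_n)$, whose smooth functions can be estimated with negligible bias. The device of Taylor expansion with independent folds is known; see Koltchinskii and Li (2023).

**Coordinates.** The map $\gamma^\circ$ is an injective immersion on the cube. So there is a smooth $\Psi:\mathbb R^K\to\mathbb R^d$ such that $\Psi\circ\gamma^\circ$ is the identity near the cube. Let $\Psi_n$ be $\Psi$ followed by contraction toward the center of the cube by a factor $1-O(\epsilon_n)$. Choose the factor so that all points within $C_1\epsilon_n$ of $\gamma^\circ([0,1]^d)$ are mapped into the cube, where $C_1$ is a large constant.

Near the cube, $\Psi_n\circ\gamma$ is within $O(\epsilon_n)$ of the identity in $C^J$. Replace $(\gamma,V)$ by $(\gamma\circ(\Psi_n\circ\gamma)^{-1},\Psi_n(\mu))$. This preserves $\mu$. It also preserves the bounds $O(\epsilon_n)$ on $\|V-V^\circ\|_\infty$ and on $\|\gamma-\gamma^\circ\|_{C^J}$ over the cube. For $J\ge\beta+1$, the function $\mu-\mu^\circ$ lies in a fixed $C^\beta$ ball.

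**Undersmoothed regression.** Since $\beta>p/(2k+2)$, we can choose $\zeta>0$ and cubes of side $s_n$ such that $s_n^p\asymp n^{\zeta-1}$ and $s_n^\beta=o(\eta_n)$. On a fold of $n_0=\lfloor n/\log n\rfloor$ observations, regress $R-\mu^\circ(W)$ on polynomials of degree less than $\beta$ within each cube, using rescaled coordinates.

Normalize the Gram matrix and cross-moments by $n_0s_n^p$. Before solving, project them onto a fixed compact convex set on which the Gram matrix is positive definite. Choose this set to contain a fixed-radius neighborhood of their expectations, as the bounds on the density of $W$ allow. By Bernstein's inequality, the projection is active with probability $O\{\exp(-n_0s_n^p/C)\}$.

Call the fitted function $T$. It is bounded, and polynomial reproduction gives, uniformly in $w$,
$$\mathsf ET(w)=\mu(w)-\mu^\circ(w)+O(s_n^\beta),\qquad\mathsf E|T(w)|^2\lesssim\upsilon_n:=\epsilon_n^2+(n_0s_n^p)^{-1}.$$
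Replacing one observation changes $T$ on at most two cubes, by $O\{(n_0s_n^p)^{-1}\}$.

Define the nonrandom function $U=\Psi_n(\mu^\circ+\mathsf ET)$. It takes values in the unit cube, with $\|U-V\|_\infty=o(\eta_n)$ and $\|U-V^\circ\|_\infty=O(\epsilon_n)$.

**Estimating functions of $U$.** Let $j_0=\lceil1/\kappa\rceil$, and redefine $r_0=j_0+k+d+1$. Take $r$ so large that $\Lambda=n^{r_0/r}$ satisfies
$$\Lambda^4(\eta_n+\upsilon_n)\log n\to0,$$
and let $J\ge r+2k$. With copies $T_1,\dots,T_{j_0}$ from disjoint folds, define
$$\mathsf A_w\varphi=\sum_{j=0}^{j_0}\frac1{j!}\nabla^j(\varphi\circ\Psi_n)\{\mu^\circ(w)\}[T_1(w),\dots,T_j(w)].$$
Independence and Taylor's formula give
$$|\mathsf E\,\mathsf A_w\varphi-\varphi\{U(w)\}|\lesssim\epsilon_n^{j_0+1}\|\varphi\|_{C^{j_0+1}}\lesssim n^{-1}\|\varphi\|_{H^{r_0}}.\tag{13}$$

Let $F$ be $\alpha$ or a coordinate of $R^+$. Let $\hat M_F(\varphi)$ be the average of $F\,\mathsf A_W\varphi$ over one further fold. Then
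$$\sup_{\|\varphi\|_{H^{r_0}}\le1}\big|\hat M_F(\varphi)-\mathsf E_{\mathsf P}\{F\varphi(U)\}\big|=O_{\mathsf P}(n_0^{-1/2}).\tag{14}$$
Indeed, given the $T_j$, the functional $\hat M_F$ has variance $O(1/n_0)$ in the dual Hilbert norm. Its conditional mean changes by $O(1/n_0)$ when one auxiliary observation is replaced. The Efron–Stein inequality, summed over an orthonormal basis, bounds the variance of that mean by $O(1/n_0)$. The bias is controlled by (13).

**Estimating $\nu$ and $\bar\alpha$.** Now define $\|\cdot\|_*$ with $Q=\mathsf P$. The proof of (10) applies, since $\epsilon_n\Lambda\to0$. By (14), the estimated inner product
$$\hat M_1(\varphi\psi)+n^{-2}\langle\varphi,\psi\rangle_{H^r}$$
differs from the population one by $O_{\mathsf P}(\Lambda^2n_0^{-1/2})\|\varphi\|_*\|\psi\|_*$. It is therefore positive definite with probability tending to one. If it is not, set the correction to zero.

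Impose the moment constraints of Step 3 in their supremum form, using the functionals $\hat M$ and this estimated inner product. Let $\hat\nu$ be the feasible function nearest to $\nu^*$ in $H^{r+k}$. Since $\Lambda n_0^{-1/2}=o(\tau_0)$, the function $\nu_n$ of Appendix A.4 is feasible with probability tending to one. Thus, with probability tending to one, $\|\hat\nu-\nu^*\|_{H^{r+k}}=O(\epsilon_n)$, and by (14) Lemma 2 applies with $Q=\mathsf P$.

Let $\psi_n$ be the population smoothing spline of $\alpha$ on $U$. Let $\hat\psi$ solve the same normal equations with the estimated moments. Then
$$\|\psi_n\|_*\lesssim1,\qquad\|\hat\psi-\psi_n\|_*=O_{\mathsf P}(\Lambda^2n_0^{-1/2}),$$
so $\|\hat\psi\|_{H^{r_0}}=O_{\mathsf P}(\Lambda)$. The population version of (12) gives $\hat\psi(U)\to\bar\alpha(V^\circ)$ in $L^2(\mathsf P)$, in probability. The normal equations for $\psi_n$ and Lemma 2 give
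$$\big|\mathsf E_{\mathsf P}[\{\alpha-\hat\psi(U)\}\hat\nu(U)^\top\mu^+]\big|\lesssim n^{-1}+\|\hat\psi-\psi_n\|_*\,\tau_0+\|\Delta_0\|_{L^2(\mathsf P)}=o_{\mathsf P}(n^{-1/2}).\tag{15}$$

**The correction.** Rebuild $\mathsf A$ from $j_0$ fresh folds. Let $C_n$ be the average, over the remaining $n\{1-o(1)\}$ observations, of
$$\Gamma(O)=\{\alpha(W)\,\mathsf A_W\hat\nu-\mathsf A_W(\hat\psi\hat\nu)\}^\top R^+.$$
Condition on $\hat\nu$ and $\hat\psi$. By (13) and (15), the mean of $\mathsf P\Gamma$ over the fresh folds is $o_{\mathsf P}(n^{-1/2})$. To bound its variance, write
$$\mathsf P\Gamma=\int\mathsf A_w\Phi_w\,d\mathsf P(w),\qquad\Phi_w(u)=\{\alpha(w)-\hat\psi(u)\}\hat\nu(u)^\top\mu^+(w),$$
and consider each Taylor order $j$.

- The term $j=0$ is nonrandom.
- For $j=1$, the coefficient is $O(\Lambda\epsilon_n)$. This holds because $k\ge1$, so by (2) both $\nu^*$ and its first derivatives annihilate $(\gamma^\circ)^+$. The Efron–Stein inequality bounds the variance by $O(\Lambda^2\epsilon_n^2/n_0)$.
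- For $j\ge2$, the coefficient is $O(\Lambda)$. Replacing an observation in one fold changes the term by at most $C\Lambda(n_0s_n^p)^{-1}\int|T_l|\,d\mathsf P$. Here the integral is over two cubes, and $T_l$ comes from a different fold. This change has second moment $O(\Lambda^2\upsilon_n/n_0^2)$, so the variance is $O(\Lambda^2\upsilon_n/n_0)$.

All these variances are $o(1/n)$, and hence $\mathsf P\Gamma=o_{\mathsf P}(n^{-1/2})$.

Finally, the terms of $\Gamma$ with $j\ge1$ have $L^2(\mathsf P)$ norm $O_{\mathsf P}(\Lambda\upsilon_n^{1/2})=o_{\mathsf P}(1)$. The term $j=0$ is evaluated at $\Psi_n(\mu^\circ)$, which is within $O(\epsilon_n)$ of both $U$ and $V^\circ$. Since $\Lambda\epsilon_n\to0$, it converges in $L^2(\mathsf P)$, in probability, to $\alpha_\perp\nu^*(V^\circ)^\top R^+=\mathsf D-\mathsf D_k$. Chebyshev's inequality, conditional on all auxiliary folds, now gives (3). ∎
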